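# Persuasion by Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study public sequential sampling by a sender who has noisy private information about a binary state and cannot commit to a stopping rule. Evidence is Brownian, and sampling costs depend on the state. The receiver approves once his posterior reaches a threshold that no type's prior meets, and he attributes unexpected persistence to the type keenest to persist. For any finite number of types, the outcome is governed by the cost curve beyond which single-crossing fails in the commitment game of Jiang (2024). If the cost of good news is below the curve, the equilibrium outcome is unique among all mixed and history-dependent strategies. Pessimists quit first, and the approval standard falls with the running minimum of the evidence. Above the curve, optimists quit first, as they would under every approval rule. The standard rises, and quitting can set off runs. Compared with an uninformed sender who is willing to experiment, private information leaves the receiver strictly better informed below the curve, and strictly worse informed in every equilibrium above it. Uniqueness can fail if the sender knows the state.

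**JEL Codes:** C73, D82, D83

## 1. Introduction

A drug trial can be abandoned at an interim look, a policy pilot can be defunded, and a prototype can be shelved. The sponsor of such an experiment usually knows something that its audience does not. The audience must therefore interpret both the data and the fact that the sponsor is still paying for more. Is persistence good news?

Jiang (2024) studies a partially informed sender who pays for a public experiment. He derives its cost from a Wald sampling problem in which good and bad news have different prices, $C_g$ and $C_b$. An experiment in his game is a stopping rule that the sender announces and then follows, and the announcement signals her type. He finds a curve $\hat K$, with $\hat K(C_b)>C_b$, such that single-crossing holds exactly when $C_g\le\hat K(C_b)$. Above the curve, indifference curves can cross three times.

We ask what happens in the sampling problem itself, when no rule is announced and the sender quits whenever she likes. Evidence is Brownian and public. There are finitely many types, none certain of the state and none optimistic enough to be approved without evidence. The receiver approves as soon as the evidence and the sender's persistence together convince him. His off-path belief follows the logic of the D1 criterion.

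The evidence needed for approval, which we call the *standard*, now depends on which types would already have quit. It can in principle move up or down in response to the whole history. Jiang's curve compares preferences over two-outcome experiments and has no evident bearing on such a game. We show that it determines the answer in three respects.

First, the region where static single-crossing fails is, up to its boundary, the region where a much stronger dynamic ordering holds. Every sampling plan that a sender is willing to complete is also acceptable to all more pessimistic senders if and only if $C_g\ge\hat K(C_b)$ (Proposition 2). Above the curve, no approval rule can wear out a pessimist while retaining an optimist.

Second, the curve separates uniqueness from multiplicity. Below it there is exactly one equilibrium outcome, which we give explicitly (Proposition 3). We assume neither stationarity nor monotone strategies nor monotone beliefs. Pessimists leave first, and each sender quits where she would if the current standard were frozen. Above the curve, each departure makes approval harder for those who stay. We find all pure threshold equilibria and the equilibrium that every type likes best. There is a continuum of outcomes unless no type but the lowest ever starts (Proposition 4).

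Third, the curve gives the sign of the effect of private information on what the receiver learns. Against one benchmark, a sender with no private signal, he learns more below the curve and less in every equilibrium above it. Both comparisons are strict if the uninformed sender experiments (Proposition 5). With commitment, Jiang obtains the negative comparison for one pooling outcome, and the other pooling outcomes are not comparable to the benchmark.

The hardest step is uniqueness. Just below the curve, some moving standards do drive out optimists first, and we must show that none of them can sustain itself. The argument uses the sender's uncertainty about the state. If she knows the state, uniqueness fails throughout the range $C_b<C_g<\hat K(C_b)$ (Proposition 6).

*1.1. Related literature.* Jiang (2024) supplies the environment, the curve $\hat K$, and, in a footnote, the Brownian version of the sampling problem. His game, like that of Hedlund (2017), adds private information to Kamenica and Gentzkow (2011) and keeps commitment to the experiment. The cost function is axiomatized by Pomatto, Strack and Tamuz (2023) and linked to sampling by Morris and Strack (2019). Brocas and Carrillo (2007) and Henry and Ottaviani (2019) study persuasion by public sampling under symmetric information.

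The closest dynamic model is the asymmetric-information game of Gul and Pesendorfer (2012). Their sender knows the state, and her flow cost does not depend on it. The type who knows she is wrong quits at random, which holds the public belief at a barrier. Daley and Green (2012) obtain a similar barrier in a market for lemons, with uniqueness under stationarity and a monotonicity restriction on beliefs. The equilibrium in Proposition 3 extends this construction to many partially informed types, and its myopia is reminiscent of Leahy (1993). What we add is uniqueness without such restrictions, the exact cost boundary, and the reversal beyond it.

A standard that falls with the running minimum also appears in McClellan (2022), where a committed regulator uses it to keep the agent experimenting. Chugg, Ghosh and Ramdas (2026) characterize sequential contracts that deter agents with ineffective products when experimentation has an entry cost and no running cost. Our receiver designs nothing, and his standard moves by inference alone.

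Proposition 2 has an antecedent in statistics. For a fully informed sender and plans that always end in approval, it amounts to the minimax optimality of the CUSUM test (Moustakides, 1986; in continuous time, Beibel, 1996, and Shiryaev, 1996). Indeed, $\hat K$ turns out to be the operating characteristic of that test. We need, and prove, a version for partially informed senders and plans that may end in rejection.

Section 2 describes the game, and Section 3 studies the order of quitting. Section 4 characterizes equilibria. Section 5 discusses full information and commitment. Proofs are collected in the Appendix.

## 2. The Model

The state is $\omega\in\{G,B\}$. The sender (she) has type $\theta\in\{1,\dots,N\}$ with probability $\lambda_\theta>0$, where $N\ge2$. Type $\theta$ assigns probability $\mu_\theta$ to $G$, and the prior of the receiver (he) is $\mu_0=\sum_\theta\lambda_\theta\mu_\theta$. He prefers to approve when his posterior is at least $\bar\beta$. As in Jiang (2024),
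$$0<\mu_1<\dots<\mu_N<\bar\beta<1 .$$
Approval is worth 1 to the sender, and rejection is worth 0.

*2.1. Evidence and costs.* While the trial runs, both players observe a Brownian motion $X$ with $X_0=0$, unit variance, and drift $\frac12$ in state $G$ and $-\frac12$ in state $B$. Given the state, $X$ is independent of the type. The process $X$ is the log-likelihood ratio of the data, so at $X_t=x$ a prior $\mu$ has become
$$\mu[x]=\frac{\mu e^x}{\mu e^x+1-\mu}.$$
We write $\mathbb P_\mu=\mu\mathbb P_G+(1-\mu)\mathbb P_B$ and $H(x)=\inf\{t:X_t\le x\}$. A subscript $\theta$ abbreviates $\mu_\theta$.

Sampling costs $C_g/2>0$ per unit of time in state $G$ and $C_b/2>0$ in state $B$. Costs convey no further information, so a sender with prior $\mu$ faces the flow cost
$$c_\mu(x)=\tfrac12\big(\mu[x]C_g+(1-\mu[x])C_b\big).$$
By Wald's identity, the expected cost of a two-threshold stopping rule is Jiang's log-likelihood ratio cost.

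Let $\phi(s)=e^s-1-s$, and define $d_G,d_B>0$ and $\hat K$ by
$$C_g\,\phi(-d_G)=1,\qquad C_b\,\phi(d_B)=1,\qquad \hat K(C_b)=\frac1{\phi(-d_B)}. \tag{1}$$
This is the curve of Jiang's Proposition 1. He writes $1/\hat K=x^2/(1+x)-1/C_b$ with $x-\ln(1+x)=1/C_b$, and the substitution $x=e^{d_B}-1$ gives (1). Note that $\hat K(C_b)-C_g$ has the sign of $d_G-d_B$.

*2.2. Strategies.* The sender may quit at any time, including time 0, and quitting is final. A strategy of type $\theta$ is a nonincreasing, right-continuous, $[0,1]$-valued process $S^\theta$ adapted to the evidence, with $S^\theta_{0-}=1$. Here $S^\theta_t$ is the probability that she has not quit by time $t$, given the evidence. This covers all randomized stopping times.

Type $\theta$ is *present* at $t$ if $S^\theta_t>0$. She *quits* at $t$ if $t$ is in the support of $dS^\theta$, disregarding changes in $S^\theta$ after approval. Let $T_\theta=\inf\{t:S^\theta_t=0\}$ and $T=\max_\theta T_\theta$.

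*2.3. Beliefs.* If the trial is running at $t<T$, Bayes' rule gives the receiver the posterior $\beta_t[X_t]$, where
$$\beta_t=\frac{\sum_\theta\lambda_\theta S^\theta_t\mu_\theta}{\sum_\theta\lambda_\theta S^\theta_t},\qquad \beta_{0-}=\mu_0 .$$
He cannot commit to a rule or order further sampling, and we assume that he approves as soon as this posterior reaches $\bar\beta$. Define
$$\mathbf b(\beta)=\ln\frac{\bar\beta}{1-\bar\beta}-\ln\frac{\beta}{1-\beta},\qquad b_t=\mathbf b(\beta_t),\qquad \sigma=\inf\{t:X_t\ge b_t\}.$$
We call $b_t$ the *standard*. It lies in $[\mathbf b(\mu_N),\mathbf b(\mu_1)]\subset(0,\infty)$. A sender who plans to quit at $\tau$ receives
$$\mathbb E_\theta\Big[\mathbf 1\{\sigma<\tau\}-\int_0^{\sigma\wedge\tau}c_\theta(X_t)\,dt\Big].$$

*2.4. Off-path beliefs.* Suppose the trial continues past $T$ and the receiver responds with some fixed standard. By Lemma 1 below, the sets of standards at which the different types gain from continuing are nested. The largest belongs to type $N$ if $C_g<\hat K(C_b)$ and to type 1 if $C_g>\hat K(C_b)$. Following the logic of D1 (Banks and Sobel, 1987; Cho and Kreps, 1987), we impose, for $t\ge T$,
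$$\beta_t=\begin{cases}\mu_N&\text{if }C_g<\hat K(C_b),\\ \mu_1&\text{if }C_g>\hat K(C_b).\end{cases} \tag{2}$$
On the curve itself the sets coincide, and we do not study equilibria in that case.

*2.5. Equilibrium.* A profile $(S^\theta)$, with beliefs as above, is an *equilibrium* if two conditions hold.

1. Each $S^\theta$ is optimal for type $\theta$, given $\sigma$.
2. On the equilibrium path, the receiver's posterior after the sender quits is below $\bar\beta$, so that rejecting her is optimal.

Rejection after an unexpected quit is supported by the belief $\beta_t$. The *outcome* consists of the processes $S^\theta$ stopped at $\sigma$, up to null sets.

## 3. The Order of Quitting

*3.1. A fixed standard.* For $\nu\in(0,1)$, let $D(\nu)>0$ solve
$$\nu\,C_g\,\phi(-D)+(1-\nu)\,C_b\,\phi(D)=1. \tag{3}$$
Define $a_\mu(b)=b-D(\mu[b])$ and
$$J_\mu(x,a)=\mu[x]\,C_g\,\phi\big(-(x-a)^+\big)+(1-\mu[x])\,C_b\,\phi\big((x-a)^+\big).$$

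**Lemma 1.** *Let $\mu\in(0,1)$, and suppose the standard is fixed at $b$.*

*(i) The sender's value at $x\le b$ is $J_\mu(x,a_\mu(b))$. Her unique optimal policy is to quit at $H(a_\mu(b))$.*

*(ii) The threshold $a_\mu(b)$ is smooth and strictly increasing in $b$.*

*(iii) If $C_g<\hat K(C_b)$, then $D$ is strictly increasing with values in $(d_B,d_G)$. If $C_g>\hat K(C_b)$, then $D$ is strictly decreasing with values in $(d_G,d_B)$.*

Thus $D$ is the largest shortfall from the standard that the sender tolerates. It tends to $d_G$ as she becomes sure of $G$ and to $d_B$ as she becomes sure of $B$. Jiang's curve is the set of costs at which these two tolerances agree. The threshold $a_\mu(b)$ decreases in $\mu$ below the curve and increases in $\mu$ above it.

*3.2. Arbitrary approval rules.* Lemma 1 does not settle the order of quitting when the standard moves. Suppose, for example, that approval is granted on a fixed date. Then only flow costs matter, and optimists give up first whenever $C_g>C_b$.

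To cover all rules at once, define a *plan* as a stopping time $\tau$ with finite mean in both states, together with an event $A$, known at $\tau$, on which the sender is approved. For $t\le\tau$, its continuation payoffs in the two states are
$$u^G_t=\mathbb E_G\big[\mathbf 1_A-\tfrac12C_g(\tau-t)\mid\mathcal F_t\big],\qquad u^B_t=\mathbb E_B\big[\mathbf 1_A-\tfrac12C_b(\tau-t)\mid\mathcal F_t\big].$$
A sender with prior $\mu$ values the rest of the plan at $\mu[X_t]u^G_t+(1-\mu[X_t])u^B_t$. The plan is *sustainable* for $\mu$ if this is nonnegative at all $t\le\tau$. Since quitting is free, an optimal response to any approval rule produces a sustainable plan.

**Proposition 2.** *The following statements are equivalent.*

*(a) $C_g\ge\hat K(C_b)$.*

*(b) For all $0<\mu<\mu'<1$, every plan that is sustainable for $\mu'$ is sustainable for $\mu$.*

*If $C_g>\hat K(C_b)$, such a plan gives $\mu$ a strictly positive continuation payoff at all $t<\tau$.*

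A sender who is always willing to go on can never expect a long wait in the good state. Because the states take time to tell apart, this also limits her wait in the bad state. The extreme case is the CUSUM rule, which approves once $X$ is $d$ above its running minimum. Its expected duration is $2\phi(-d)$ in state $G$ and $2\phi(d)$ in state $B$, and these are the two functions in (1).

Exchanging the states shows that sustainability always passes to *higher* priors if and only if $C_b\ge\hat K(C_g)$. Between the two curves, the order of quitting depends on the rule.

## 4. Equilibria

*4.1. Uniqueness below the curve.* Give the sender a *rank* $z$, uniform on $[0,1)$, by assigning consecutive half-open intervals of lengths $\lambda_1,\dots,\lambda_N$ to the types. Let $\theta(z)$ be the type of rank $z$. Within a type, the rank is a private randomization. Define
$$b^\star(z)=\mathbf b\Big(\frac1{1-z}\int_z^1\mu_{\theta(y)}\,dy\Big),\qquad a^\star(z)=a_{\theta(z)}\big(b^\star(z)\big),$$
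with $b^\star(1)=\mathbf b(\mu_N)$. So $b^\star(z)$ is the standard once all ranks below $z$ have left. By Lemma 1, $a^\star$ is nonincreasing when $C_g<\hat K(C_b)$.

**Proposition 3.** *Let $C_g<\hat K(C_b)$. There is a unique equilibrium outcome. In it, the sender of rank $z$ quits at $H(a^\star(z))$ unless she has been approved. The standard at time $t$ is $b^\star(z_t)$, where $z_t$ is the measure of the set $\{z:a^\star(z)\ge\min_{s\le t}X_s\}$.*

Ranks with $a^\star(z)\ge0$ do not start. After that, each type below $N$ randomizes over an interval of quitting levels, and the intervals of successive types are separated by gaps. A sender who survives a deep setback is believed to be optimistic and needs less evidence afterwards.

The marginal sender ignores future relief in the standard. That relief comes only at moments when her own value is zero, so it is worth nothing to her.

For uniqueness, we must exclude equilibria in which optimists quit because they expect other optimists to quit. We first show that an above-average type can have zero value only when the evidence is within $d_B$ of the standard. We then consider the highest standard at which this ever happens. From that point the standard cannot rise. But every type tolerates a shortfall strictly larger than $d_B$, so her value there is positive.

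*4.2. Runs above the curve.* Let $b^k=\mathbf b\big(\mathbb E[\mu_\theta\mid\theta\le k]\big)$ be the standard when exactly the types $1,\dots,k$ remain, and put $b^0=b^1$. A *threshold profile* is a vector $(x_\theta)$ with $x_\theta\le0$, under which type $\theta$ quits at $H(x_\theta)$. A *block* is a maximal set of types with the same threshold.

**Proposition 4.** *Let $C_g>\hat K(C_b)$.*

*(i) In every equilibrium, no type quits while a higher type is present, and the standard never falls.*

*(ii) A threshold profile is an equilibrium if and only if $x_1\le\dots\le x_N$ and the threshold $x$ of each block $\{i,\dots,k\}$ satisfies*
$$\min\{0,a_k(b^k)\}\le x\le a_i(b^{i-1}). \tag{4}$$

*(iii) The thresholds $x^\circ_\theta=\min\{0,a_\theta(b^\theta),\dots,a_N(b^N)\}$ form an equilibrium. In no equilibrium does type $\theta$ sample beyond $H(x^\circ_\theta)$ or receive a higher payoff than in this one.*

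*(iv) There is a continuum of equilibrium outcomes if $x^\circ_2<0$. The outcome is unique if $x^\circ_2=0$.*

The left inequality in (4) says that the most optimistic member of a block is willing to stay until the block leaves. The right inequality says that its most pessimistic member is unwilling to stay afterwards. A block with several types is a run: the departure of optimists raises the standard enough to drive out types who would otherwise have continued.

Runs can occur even in the best equilibrium. With two types and $\lambda_2$ close to 1, we have $a_2(b^2)<a_1(b^1)$, so both types leave together.

*4.3. What the receiver learns.* An uninformed sender faces the fixed standard $\mathbf b(\mu_0)$. By Lemma 1, she samples while the public posterior lies in $(\underline\mu,\bar\beta)$, where
$$\underline\mu=\bar\beta\big[-D(\bar\beta)\big].$$
We compare the receiver's information about the state at the end of the game with this benchmark.

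**Proposition 5.** *If $C_g<\hat K(C_b)$, the receiver is Blackwell better informed in equilibrium than in the benchmark, and approval is more likely. If $C_g>\hat K(C_b)$, he is Blackwell worse informed in every equilibrium, and approval is less likely. The comparisons are weak in general and strict if $\mu_0>\underline\mu$.*

Below the curve, every rejection leaves the receiver with a posterior of at most $\underline\mu$. Above it, if $\mu_0>\underline\mu$, every rejection leaves him with at least $\underline\mu$, so projects are dropped while they still look promising. His own payoff equals that from outright rejection in both cases, because he approves exactly at indifference. The ranking matters to anyone else who uses the trial.

## 5. Discussions

*5.1. A fully informed sender.* The proof of Proposition 3 uses an upper bound on the standard, which exists because even the lowest type thinks the state may be good. Suppose instead that there are two types with $\mu_1=0$ and $\mu_2=1$, and that $\mu_0<\bar\beta$.

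**Proposition 6.** *Let the sender know the state, and let $C_b<C_g<\hat K(C_b)$. There is an equilibrium in which the good type has a positive payoff, and another in which both types have payoff zero. In both, each type remains present until approval, so (2) plays no role.*

The first equilibrium is the barrier equilibrium of Gul and Pesendorfer (2012). In the second, the standard at first retreats from every new maximum of the evidence. This imposes a wait that is more expensive for the good type. A short real test follows, and failing it restarts the cycle. Each type's expected gain from the test equals her cost of waiting.

*5.2. Comparison with commitment.* Let $C_g<\hat K(C_b)$. In Jiang's separating equilibrium, the lowest type is identified at once and faces the standard $\mathbf b(\mu_1)$. Here no type ever faces a standard above $\mathbf b(\mu_0)$. The lowest type therefore weakly prefers that stopping rules cannot be announced.

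Jiang also shows that his equilibrium need not approach the symmetric-information outcome as low types become rare, because the high type must deter them however rare they are. Here type $N$ always quits at her symmetric-information threshold $a_N(\mathbf b(\mu_N))$, and her standard lies between $\mathbf b(\mu_N)$ and $\mathbf b(\mu_0)$. Her experiment thus converges to the symmetric-information one as $\lambda_N\to1$.

## 6. Conclusions

Without commitment to a stopping rule, a partially informed sender signals by continuing to sample. If good news is cheap enough, persistence lowers the standard, the outcome is unique, and private information adds to what the trial reveals. If good news is expensive enough, persistence raises the standard, and private information subtracts from what the trial reveals in every equilibrium. The boundary is Jiang's curve. Beyond it, a receiver who wanted attrition to remove pessimists first could not achieve this by changing the approval rule.

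## Appendix A. Auxiliary Results and Proofs

### A.1. Conventions and a verification lemma

The filtration $(\mathcal F_t)$ is generated by $X$ and augmented under $\mathbb P_{1/2}$. Under $\mathbb P_\mu$, the process $X$ is a diffusion with the Lipschitz drift $\mu[X]-\frac12$. The filtration is therefore Brownian, so martingales are continuous and stopping times are predictable.

If $\tau$ is finite in both states, all the measures $\mathbb P_\mu$, $\mu\in[0,1]$, are equivalent on $\mathcal F_\tau$. For $\rho\le\tau$ and $\mathcal F_\tau$-measurable $\xi\geq 0$, Bayes' rule gives
$$\mathbb E_\mu\big[\mu[X_\tau]\,\xi\mid\mathcal F_\rho\big]=\mu[X_\rho]\,\mathbb E_G[\xi\mid\mathcal F_\rho], \tag{A.1}$$
and similarly for state $B$.

We omit "almost surely". We use the optional section theorem in this form: if an optional set of times is nonempty with positive probability, then some stopping time belongs to it with positive probability.

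**Lemma A.1.** *Let $\mu\in[0,1]$. Let $\rho\le\rho'$ be stopping times with finite means, between which $X$ is bounded above by a constant. Let $a$ be a bounded, adapted, right-continuous process, and put $J_t=J_\mu(X_t,a_t)$. If $a$ is nondecreasing on $[\rho,\rho']$, then*
$$\mathbb E_\mu\Big[J_{\rho'}-\int_\rho^{\rho'}c_\mu(X_t)\,dt\,\Big|\,\mathcal F_\rho\Big]\le J_\rho-\mathbb E_\mu\Big[\int_\rho^{\rho'}c_\mu(X_t)\mathbf 1\{X_t<a_t\}\,dt\,\Big|\,\mathcal F_\rho\Big]. \tag{A.2}$$
*If instead $a$ is nonincreasing and $da$ is carried by $\{t:X_t\le a_t\}$, then (A.2) holds with equality. In particular, equality holds if $a$ is constant.*

*Proof.* The functions $g(s)=\phi(-s^+)$ and $h(s)=\phi(s^+)$ are nondecreasing, vanish for $s\le0$, and have locally Lipschitz derivatives. For $s\neq0$,
$$g''+g'=h''-h'=\mathbf 1\{s>0\}.$$
Apply Itô's formula for such functions (Protter, 2005, Section IV.7) to $g(X-a)$ under $\mathbb P_G$ and to $h(X-a)$ under $\mathbb P_B$. Each has drift $\frac12\mathbf 1\{X>a\}$, a martingale term with bounded integrand, and terms due to the movement of $a$.

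The last terms are nonpositive if $a$ is nondecreasing. They vanish under the second hypothesis, because $X-a\le0$ both before and after any movement of $a$. By the occupation formula, $\{t:X_t=a_t\}$ has Lebesgue measure zero. Combining the two states by (A.1) gives the result. ∎

### A.2. Proof of Lemma 1

Let $a=a_\mu(b)$. By (3), $J_\mu(b,a)=1$. A policy with infinite expected duration has payoff $-\infty$. By Lemma A.1, the payoff of any other policy is $J_\mu(x,a)$ minus two nonnegative losses: the expected value of $J_\mu$ upon quitting, and the expected cost incurred below $a$. Both vanish exactly when the sender quits at $H(a)$, since $X$ goes below $a$ immediately after reaching it. This proves (i).

For $x>a$, the function $J=J_\mu(\cdot,a)$ satisfies
$$\tfrac12J''+\big(\mu[x]-\tfrac12\big)J'=c_\mu>0,\qquad J'(a)=0 .$$
Hence $J'>0$ there. Also $\partial J_\mu/\partial a<0$ for $x>a$. Part (ii) follows from the equation $J_\mu(b,a_\mu(b))=1$.

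Suppose $d_B<d_G$. The left side of (3) increases in $D$, is below 1 at $d_B$, and is above 1 at $d_G$. So $D(\nu)\in(d_B,d_G)$. On this interval $C_g\phi(-D)<1<C_b\phi(D)$, so the left side decreases in $\nu$, and $D(\nu)$ increases. The case $d_G<d_B$ is symmetric. ∎

### A.3. Proof of Proposition 2

Suppose $C_g<\hat K(C_b)$, and take $\mu<\mu'$ and $0<b<d_B$. The optimal plan of $\mu'$ under the fixed standard $b$ is sustainable for $\mu'$. With positive probability it is still running at a point of $(a_{\mu'}(b),a_\mu(b))$. There its continuation payoff for $\mu$ is negative, by Lemma A.1 with $a=a_\mu(b)$. So (b) implies (a).

Now let $C_g\ge\hat K(C_b)$, and let $(\tau,A)$ be sustainable for $\mu'$. The continuation payoff of $\mu<\mu'$ is a convex combination, with positive weights, of that of $\mu'$ and $u^B$. It suffices to show that $u^B_\rho\ge0$ for every stopping time $\rho\le\tau$, with strict inequality on $\{\rho<\tau\}$ if $C_g>\hat K(C_b)$. Sustainability gives $u^B>0$ whenever $u^G<0$, so we work on the event $\{u^G_\rho\ge0\}$.

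Define an increasing function $\Psi$ on $[0,\infty)$ by
$$\Psi\big(C_g\phi(-s)\big)=C_b\phi(s),\qquad s\ge0 .$$
Then $\Psi(1)=C_b\phi(d_G)\le1$, with strict inequality if $C_g>\hat K(C_b)$. For $s>0$,
$$\Psi'=\frac{C_b}{C_g}e^s,\qquad \Psi''=\frac{\Psi'}{C_g(1-e^{-s})}>0 .$$
Therefore, for every real $y$,
$$\Psi'\cdot\big(\tfrac12C_g-y\big)+\tfrac12\Psi''y^2\ \ge\ \tfrac12\Big(C_g\Psi'-\frac{(\Psi')^2}{\Psi''}\Big)=\tfrac12C_b. \tag{A.3}$$
By martingale representation under $\mathbb P_G$, there is a process $Z$ with
$$du^G_t=\tfrac12C_g\,dt+Z_t\big(dX_t-\tfrac12dt\big)=\big(\tfrac12C_g-Z_t\big)dt+Z_t\big(dX_t+\tfrac12dt\big).$$
The process $X_t+t/2$ is a Brownian motion under $\mathbb P_B$.

Fix $\varepsilon>0$, and let $\Psi_\varepsilon(w)=\Psi(w+2\varepsilon)-\Psi(2\varepsilon)$. Let $\rho'$ be the first time after $\rho$ at which $u^G=-\varepsilon$, or $\tau$ if there is none. On $[\rho,\rho']$ we have $-\varepsilon\le u^G\le1$. By (A.3), $\Psi_\varepsilon(u^G_t)-C_bt/2$ is a $\mathbb P_B$-submartingale there, dominated by an integrable variable. Since $u^B_t-C_bt/2$ is a $\mathbb P_B$-martingale,
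$$u^B_\rho\ \ge\ u^B_\rho-\Psi_\varepsilon(u^G_\rho)\ \ge\ \mathbb E_B[\Gamma\mid\mathcal F_\rho],\qquad \Gamma=u^B_{\rho'}-\Psi_\varepsilon(u^G_{\rho'}).$$
There are three possibilities at $\rho'$.

- If $u^G_{\rho'}=-\varepsilon$, then $\Gamma>0$ by sustainability.
- If the plan ends in approval, then $\Gamma=1-\Psi_\varepsilon(1)$.
- If the plan ends in rejection, then $\Gamma=0$.

Hence $u^B_\rho\ge\min\{0,1-\Psi_\varepsilon(1)\}$. Letting $\varepsilon\to0$ gives $u^B_\rho\ge0$.

If $\Psi(1)<1$, choose $\varepsilon$ with $\Psi_\varepsilon(1)<1$. On $\{u^B_\rho=0\}$ we must then have $\Gamma=0$, so the plan surely ends in rejection. Thus $0=u^B_\rho=-\frac12C_b\,\mathbb E_B[\tau-\rho\mid\mathcal F_\rho]$, which forces $\rho=\tau$. ∎

### A.4. Continuation values

Fix a profile. Choose $\underline x$ such that $\underline x+1$ is negative and below every $a_\theta(\mathbf b(\mu_N))$. Approval requires $X\ge\mathbf b(\mu_N)$. So Lemma A.1 with $a=a_\theta(\mathbf b(\mu_N))$ shows that continuing at $\underline x+1$ is strictly worse than quitting. We may therefore end the trial at $\zeta=\sigma\wedge H(\underline x)$, which has finite mean in both states. Until Section A.8, all times are at most $\zeta$.

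Let $W^\theta_t\in[0,1]$ be type $\theta$'s optimal continuation value, with $W^\theta_\zeta=\mathbf 1\{\zeta=\sigma\}$. Put
$$U^\theta_t=W^\theta_t-\int_0^tc_\theta(X_s)\,ds .$$
This is the Snell envelope of the reward $\mathbf 1\{t\ge\sigma\}-\int_0^tc_\theta(X_s)ds$. The reward is right-continuous, jumps only upward, and is dominated by an integrable variable.

For such rewards we use the following facts (El Karoui, 1981). The envelope is a right-continuous supermartingale. It is a martingale from any stopping time until it next equals the reward. Its compensator jumps only where the left limits of envelope and reward agree. A stopping time is optimal if and only if the envelope is a martingale up to it and equals the reward at it.

**Lemma A.2.** *For every profile:*

*(a) $W^\theta$ is continuous, and $U^\theta$ is a $\mathbb P_\theta$-supermartingale. It is a martingale from any stopping time until the next zero of $W^\theta$ or until $\sigma$.*

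*(b) If $b_t\le\bar b$ from $\rho$ on, where $\bar b$ is known at $\rho<\zeta$, then $W^\theta_\rho\ge J_\theta(X_\rho,a_\theta(\bar b))$.*

*In an equilibrium, moreover:*

*(c) Type $\theta$ quits only at zeros of $W^\theta$. If approval occurs, $b$ is constant on some interval $(\sigma-\delta,\sigma]$, and $X_\sigma=b_\sigma$.*

*(d) $U^\theta$ is a martingale up to $T_\theta\wedge\sigma$. Until then, $W^\theta$ is the continuation payoff from quitting at $T_\theta$.*

*(e) Suppose type $\theta$ is present at $\rho<\zeta$, and $a_t=a_\theta(b_t)$ satisfies either hypothesis of Lemma A.1 from $\rho$ on. Then $X_\rho\ge a_\theta(b_\rho)$.*

*Proof.* (a) Martingales are continuous, so $W^\theta$ could jump only downward and only when $W^\theta_{t-}=0$. This is impossible because $W^\theta\ge0$. The rest restates the facts above.

(b) Let the sender quit when $X\le a_\theta(\bar b)$. Approval comes no later than under the fixed standard $\bar b$, so Lemma 1 applies.

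(c) The strategy $S^\theta$ is the uniform mixture of the times $\tau_v=\inf\{t:S^\theta_t\le v\}$, $v\in(0,1)$. Hence $\tau_v$ is optimal for almost every $v$, and so for a countable dense set of $v$. Those of these times that do not exceed $\sigma$ are zeros of $W^\theta$, and they are dense in the set of quitting times. Continuity gives the first claim. Since $\sigma>0$ and every $W^\theta$ equals 1 at $\sigma$, nobody quits at or just before $\sigma$.

(d) Let $v\downarrow0$, so that $\tau_v\uparrow T_\theta$, and use (a) and (c).

(e) Apply Lemma A.1 with $\rho'=T_\theta\wedge\sigma$. We have $J_{\rho'}\ge0$, and $J_{\rho'}=1$ upon approval. By (d), the left side of (A.2) is at least $W^\theta_\rho\geq 0$. If $X_\rho<a_\rho$, then $J_\rho=0$, and the right side is negative by right-continuity. ∎

### A.5. Proof of Proposition 3

Throughout this section, $a_\theta(b)$ is strictly decreasing in $\theta$.

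**Existence.** Under the proposed profile the standard is nonincreasing. Quitting occurs only when $X\le0$. So $X_\sigma=b_\sigma$, and the posterior after a quit is at most $\mu_N<\bar\beta$. We note two properties of the profile.

First, if $z_t<1$, then $X_t\ge a^\star(z_t)$, because $a^\star$ is right-continuous. That is, $X_t\ge a_\ell(b_t)$ for the lowest present type $\ell$.

Second, if a rank $z$ of type $j$ quits at $t$, then $X_t\le a_j(b_t)$. Indeed, $X_t$ is then the running minimum, so $X_t\le a^\star(y)\le a_j(b^\star(y))$ for $y=z$ and for all $y\in(z,z_t)$. Now use the continuity of $b^\star$.

Fix a type $j$. Let $\rho_j$ be the first time at which no lower type is present, or $\sigma$ if that is earlier. Before $\rho_j$, the first property gives $X_t>a_j(b_t)$. So $W^j>0$ by Lemma A.2(b), and waiting until $\rho_j$ is optimal by Lemma A.2(a).

After $\rho_j$, the standard moves only when ranks of types $j'\ge j$ quit. At those times $X\le a_{j'}(b)\le a_j(b)$. Lemma A.1 therefore holds with equality for $a_t=a_j(b_t)$, and no policy yields more than $J_{\rho_j}$. The prescribed time of each rank of type $j$ attains this bound, since $X\ge a$ before it and $J=0$ at it.

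**Uniqueness.** Fix an equilibrium. Let $r_\theta=(1-\mu_\theta)/\mu_\theta$, and normalize values and costs by
$$w^\theta_t=\frac{W^\theta_t}{\mu_\theta[X_t]},\qquad k_\theta(x)=\frac{c_\theta(x)}{\mu_\theta[x]}=\tfrac12\big(C_g+C_b\,r_\theta e^{-x}\big).$$
Both $r_\theta$ and $k_\theta$ are strictly decreasing in $\theta$. By (A.1) and Lemma A.2, $w^\theta_t-\int_0^tk_\theta(X_s)ds$ is a $\mathbb P_G$-supermartingale, and it is a martingale up to $T_\theta\wedge\sigma$. The normalized payoff of a plan is $u^G+r_\theta e^{-X}u^B$.

*Step 1. Let $m<h$ be types. Suppose that at a stopping time $\rho$, on an event in $\mathcal F_\rho$,*
$$\rho<\zeta,\quad m\text{ is present},\quad \mu_j>\beta_\rho\text{ for all present }j>m,\quad b_\rho-X_\rho>d_B. \tag{A.4}$$
*Then $w^h_\rho\ge w^m_\rho$ on that event.*

Consider the plan that runs from $\rho$ until approval or the first zero of $W^m$. By Lemma A.2(a), it attains $W^m$ throughout. Let $u^G,u^B$ be its continuation payoffs. If $u^B_\rho\le0$, then type $h$ can copy the plan, and
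$$w^h_\rho\ \ge\ u^G_\rho+r_he^{-X_\rho}u^B_\rho\ \ge\ u^G_\rho+r_me^{-X_\rho}u^B_\rho=w^m_\rho .$$

Suppose instead that $u^B_\rho>0$. Let $\rho'$ be the first later time at which $u^B=0$ or approval occurs. This is no later than the end of the plan. On $[\rho,\rho')$ both $W^m$ and $u^B$ are positive. The plan then gives every type $i\le m$ a positive payoff, so none of them quits.

Only types with priors above $\beta_\rho$ can therefore leave, and $b_t\ge b_\rho$ on $[\rho,\rho')$. If approval occurs at $\rho'$, Lemma A.2(c) gives $X_{\rho'}\ge b_\rho$. With $a=b_\rho-d_B$, it follows in either case that
$$u^B_{\rho'}\le C_b\,\phi\big((X_{\rho'}-a)^+\big).$$
Lemma A.1 with $\mu=0$ now gives $u^B_\rho\le C_b\phi((X_\rho-a)^+)=0$, a contradiction.

*Step 2. Let $\mathcal Z$ be the set of times $t<\zeta$ at which $W^h_t=0$ for some type $h$ with $\mu_h>\beta_t$. Then $b_t-X_t\le d_B$ on $\mathcal Z$.*

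Suppose not. By (2), every time in $\mathcal Z$ precedes $T$, so some present type has a prior of at most $\beta_t$. The section theorem gives a stopping time $\rho$, types $m<h$, and an event $E\in\mathcal F_\rho$ of positive probability with the following properties. On $E$, we have $\rho<\zeta$, $W^h_\rho=0$ and $b_\rho-X_\rho>d_B$, and $m$ is the highest present type with $\mu_m\le\beta_\rho$.

Thus (A.4) holds at $\rho$ on $E$. By right-continuity, the first later time $\rho''$ at which it fails is strictly after $\rho$. Since $\rho''$ is predictable, there is a stopping time $\rho'$ with $\rho\le\rho'<\rho''$ on $E$, and with $\rho'>\rho$ on a part of $E$ of positive probability. Then
$$\mathbb E_G\Big[\mathbf 1_E\int_\rho^{\rho'}k_m(X_t)\,dt\Big]\le\mathbb E_G\big[\mathbf 1_E\,w^m_{\rho'}\big]\le\mathbb E_G\big[\mathbf 1_E\,w^h_{\rho'}\big]\le\mathbb E_G\Big[\mathbf 1_E\int_\rho^{\rho'}k_h(X_t)\,dt\Big].$$
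The first inequality uses the martingale property for the present type $m$, together with $w^m_\rho\ge0$. The second is Step 1 at $\rho'$. The third uses the supermartingale property and $w^h_\rho=0$. This contradicts $k_m>k_h$.

*Step 3. Fix a path, a number $\beta'\le\mu_N$, and a time $s$ (possibly $0-$) with $\beta_s\ge\beta'$. If no later time with $\beta_t<\beta'$ belongs to $\mathcal Z$, then $\beta_t\ge\beta'$ for all $t>s$.*

For $t\ge T$ this follows from (2). For $t<T$, the difference $\beta_t-\beta'$ has the sign of
$$g_t=\sum_\theta\lambda_\theta S^\theta_t(\mu_\theta-\beta').$$
By Lemma A.2(c), only types with $\mu_\theta\le\beta_t$ quit outside $\mathcal Z$. Hence $dg\ge0$ on the set $\{g<0\}$.

Suppose $g_t<0$, and let $s'$ be the supremum of the times in $[s,t]$ at which $g\ge0$. If $g_{s'}\ge0$, then $g<0$ on $(s',t]$, so $g_t\ge g_{s'}\ge0$. Otherwise $g<0$ on $[s',t]$, so $g_t\ge g_{s'-}\ge0$. Both cases are contradictions.

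*Step 4. The set $\mathcal Z$ is empty.*

Suppose it is nonempty with positive probability. Let $\bar b$ be the least constant such that $b_t\le\bar b$ on $\mathcal Z$. It is finite because $b_t\le\mathbf b(\mu_1)$. By Lemma 1(iii), $\varepsilon=D(\mu_1[\bar b])-d_B$ is positive.

Choose a stopping time $\rho$ and a type $h$ such that, with positive probability, $\rho\in\mathcal Z$, $b_\rho>\bar b-\varepsilon$ and $W^h_\rho=0$. On this event, Step 3 with $\mathbf b(\beta')=\bar b$ shows that $b_t\le\bar b$ from $\rho$ on. By Step 2,
$$X_\rho\ge b_\rho-d_B>\bar b-D(\mu_1[\bar b])=a_1(\bar b)\ge a_h(\bar b).$$
Lemma A.2(b) gives $W^h_\rho>0$, a contradiction.

*Step 5. Types quit in increasing order.*

By Steps 3 and 4, the standard never rises. By Lemma A.2(b) and (c),
$$\text{type }j\text{ quits at }t\ \Longrightarrow\ X_t\le a_j(b_t). \tag{A.5}$$
Let $\ell$ be the lowest type present at $t$. Later movements of the standard are caused by types $j\ge\ell$, so they occur only where $X\le a_j(b)\le a_\ell(b)$. Lemma A.2(e) yields
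$$X_t\ge a_\ell(b_t). \tag{A.6}$$
This holds first at rational times, and then at all $t<T\wedge\sigma$ by right-continuity. Since $a_j(b_t)<a_\ell(b_t)$ for $j>\ell$, no type quits while a lower type is present. The survivors thus form an upper tail of ranks. With $z_t=1-\sum_\theta\lambda_\theta S^\theta_t$, we have $b_t=b^\star(z_t)$.

*Step 6. Identification of the outcome.*

Let $z$ be interior to the interval of type $j$, and let $\tau^z=\inf\{t:z_t\ge z\}$. Before $\tau^z\wedge\sigma$, inequality (A.6) gives $X_t\ge a^\star(z_t)\ge a^\star(z)$. If $\tau^z<\sigma$, then type $j$ quits at $\tau^z$, and (A.5) gives
$$X_{\tau^z}\le a_j(b_{\tau^z})\le a^\star(z).$$
Since $X$ goes below a level immediately after reaching it, $\tau^z\wedge\sigma=H(a^\star(z))\wedge\sigma$. Applying this to a countable dense set of ranks shows that the strategies agree with the proposed ones up to $\sigma$. Hence so do the standard and $\sigma$ itself. ∎

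### A.6. Proof of Proposition 4

Now $a_\theta(b)$ is strictly increasing in $\theta$.

(i) By Lemma A.2(d), the plan of quitting at $T_h$ is sustainable for $\mu_h$. By Proposition 2, every lower type has a positive value before $T_h\wedge\sigma$, so she does not quit then. The survivors form a lower tail of ranks. Together with (2), this shows that the standard never falls.

If $k$ is the highest type present at $t<\sigma$, then $b_t\ge b^k$. Lemma A.2(e) and right-continuity give
$$X_t\ge a_k(b_t)\ge a_k(b^k). \tag{A.7}$$

(ii) We use the following observation. Suppose that $X_t>x'\ge a_j(b)$, and that the standard stays at $b$ until $X$ next reaches $x'$ or $b$. Then $W^j_t>0$. Indeed, $J_j(b,x')\le1$, so by Lemma A.1 quitting at $x'$ yields at least $J_j(X_t,x')>0$.

For necessity, note that each level $x\le0$ is reached before approval with positive probability. Part (i) therefore orders the thresholds, and (A.7) gives the left inequality in (4). Once the block $\{i,\dots,k\}$ has left, the standard is $b^{i-1}$. If $x>a_i(b^{i-1})$, the observation with $x'$ slightly below $x$ gives $W^i>0$ at $H(x)$. This contradicts Lemma A.2(c).

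For sufficiency, note that quitting occurs only when $X\le0$. So $X_\sigma=b_\sigma$, and rejection after a quit is optimal. Let $j$ belong to the block $\{i,\dots,k\}$ with threshold $x$. The standard is nondecreasing, and $x\le a_i(b^{i-1})\le a_j(b^{i-1})$. So Lemma A.1 gives $W^j=0$ at $H(x)$.

At any earlier time, the highest present type $k'\ge j$ has a threshold $x'<0$, and
$$X_t>x'\ge a_{k'}(b^{k'})\ge a_j(b^{k'}).$$
The observation gives $W^j_t>0$. Hence $H(x)$ is the first zero of $W^j$, and quitting then is optimal by Lemma A.2(a).

(iii) Let $\alpha_1=a_1(b^1)$, and let $\alpha_k=a_k(b^k)+\varepsilon$ for $k\ge2$. By Lemma 1(ii), for all small $\varepsilon\ge0$ and every $k$,
$$a_k(b^k)\le\alpha_k\le a_k(b^{k-1}).$$
Put $x_\theta=\min\{0,\alpha_\theta,\dots,\alpha_N\}$. The threshold of a block $\{i,\dots,k\}$ equals $\min\{0,\alpha_k\}$ and is at most $\alpha_i$. So (4) holds. The case $\varepsilon=0$ is the profile $x^\circ$.

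In any equilibrium, (A.7) shows that $X_t\ge x^\circ_\theta$ while type $\theta$ is present. She has therefore left by $H(x^\circ_\theta)$, unless she was approved first. Since the survivors form a lower tail, the standard is at all times at least as high as under $x^\circ$. Approval comes no earlier, so no type is better off.

(iv) If $x^\circ_2<0$, different small values of $\varepsilon$ give different thresholds $x_2$, and hence different outcomes. If $x^\circ_2=0$, all types above 1 quit at time 0 in every equilibrium. Type 1 then faces the fixed standard $b^1$, and Lemma 1(i) determines her behavior. ∎

### A.7. Proof of Proposition 5

The receiver's final posterior has mean $\mu_0$. By Lemma A.2(c), it equals $\bar\beta$ upon approval. With two states, the Blackwell order is the convex order on posterior distributions.

Suppose first that $\mu_0>\underline\mu$, so that the benchmark posterior is supported on $\{\underline\mu,\bar\beta\}$. Compare any convex function with the line through its values at these two points. This shows that, for a given mean, a distribution with no mass in $(\underline\mu,\bar\beta)$ dominates the benchmark, and a distribution on $[\underline\mu,\bar\beta]$ is dominated by it. Also, approval is more likely than in the benchmark exactly when the mean posterior after a quit is below $\underline\mu$. It therefore suffices to locate the posterior after a quit.

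*Let $C_g<\hat K(C_b)$.* Define $L(\nu)=\nu[-D(\nu)]$. Since $L(\mu[b])=\mu[a_\mu(b)]$, Lemma 1(ii) shows that $L$ is strictly increasing. If type $j$ quits at $t$, then $\mu_j\le\beta_t$ by Step 4 of Section A.5. By (A.5), her own posterior satisfies
$$\mu_j[X_t]\le L(\mu_j[b_t])\le L(\bar\beta)=\underline\mu .$$
The second inequality is strict for type 1, who quits with positive probability. The receiver's posterior is the conditional expectation of the sender's. After a quit it is thus at most $\underline\mu$, and strictly less with positive probability.

*Let $C_g>\hat K(C_b)$.* If $k$ is the highest type present at $t$, then $\mu_k\ge\beta_t$. By (A.7) and Lemma 1(iii),
$$b_t-X_t\le D(\mu_k[b_t])\le D(\bar\beta),\qquad\text{so}\qquad\beta_t[X_t]\ge\underline\mu . \tag{A.8}$$
Taking left limits gives $\beta_{t-}[X_t]\ge\underline\mu$ at every quitting time $t>0$. At $t=0$ the same holds strictly, because $\mu_0>\underline\mu$.

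The senders who quit at $t$ are the top ranks among those remaining, so their mean prior is at least $\beta_{t-}$. The posterior after a quit is therefore at least $\underline\mu$. It is below $\bar\beta$ by the definition of equilibrium. If $0<t\le T_N$, then $\mu_N>\mu_0\ge\beta_{t-}$, so the left limit of (A.8) is strict. Since type $N$ quits with positive probability, the posterior lies in $(\underline\mu,\bar\beta)$ with positive probability.

Finally, suppose $\mu_0\le\underline\mu$. The benchmark then yields no information and no approval, which settles the case $C_g<\hat K(C_b)$. If $C_g>\hat K(C_b)$, then (A.8) and $\beta_t\le\mu_0$ force $X_t\ge0$ while anyone is present. So all types quit at time 0, as in the benchmark. ∎

### A.8. Proof of Proposition 6

Name the two types $G$ and $B$. While both are present,
$$b_t=\mathbf b(\mu_0)+\ln S^B_t-\ln S^G_t .$$
Suppose $W^G$ and $W^B$ are bounded, continuous, nonnegative processes that equal 1 at $\sigma$. Suppose also that $W^G_t-C_gt/2$ and $W^B_t-C_bt/2$ are martingales up to $\sigma$ in the respective states. Then $\sigma$ has finite mean in both states, and quitting at $\tau$ gives type $\omega$ the payoff
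$$W^\omega_0-\mathbb E_\omega\big[W^\omega_\tau\mathbf 1\{\tau\le\sigma\}\big].$$
So any strategy that quits only at zeros of $W^\omega$ is optimal.

*The first equilibrium.* Let $b_t=\min\{\mathbf b(\mu_0),\,d_B+\min_{s\le t}X_s\}$, with $S^G=1$ and $S^B_t=e^{b_t-\mathbf b(\mu_0)}$. The process $s_t=d_B-(b_t-X_t)$ is reflected at 0. By Itô's formula,
$$W^B=C_b\phi(s),\qquad W^G=1-C_g\phi(-d_B)+C_g\phi(-s)$$
have the required properties. We have $W^G>0$ because $d_B<d_G$. Only type $B$ quits, and only when $s=0$.

*The second equilibrium.* Take $d\in(0,d_B)$ and small $\eta,\varepsilon>0$ with $y=d-\eta-\varepsilon>0$. Play proceeds in rounds, each starting with $b-X=y$. A round has two stages.

1. The standard equals $y$ plus the maximum of $X$ since the round began. Let $\Delta$ be the distance of $X$ below that maximum. The stage ends when $\Delta=\varepsilon$.
2. The standard is fixed, and $s=d-(b-X)$ starts at $\eta$. If $s$ reaches $d$, the sender is approved. If $s$ reaches 0, the standard drops by $d-y$ and a new round begins.

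In the first stage, let $W^G=C_g\phi(\Delta)$ and $W^B=C_b\phi(-\Delta)$. In the second, let $W^\omega=f_\omega(s)$, where
$$f_G(s)=C_g\phi(-s)+\big(1-C_g\phi(-d)\big)\frac{1-e^{-s}}{1-e^{-d}},\qquad f_B(s)=C_b\phi(s)+\big(1-C_b\phi(d)\big)\frac{e^s-1}{e^d-1}.$$
These processes are nonnegative because $d<d_B<d_G$. Within each stage they have the required drifts. They are continuous across stages if
$$C_g\phi(\varepsilon)=f_G(\eta),\qquad C_b\phi(-\varepsilon)=f_B(\eta). \tag{A.9}$$

To solve (A.9), let the second equation define $\varepsilon$ as a continuous function of $(d,\eta)$. As $\eta\to0$, uniformly for $d$ in compact subsets of $(0,d_B)$, we have $\varepsilon\to0$ and
$$\frac{C_g\phi(\varepsilon)}{C_b\phi(-\varepsilon)}\to\frac{C_g}{C_b},\qquad \frac{f_G(\eta)}{f_B(\eta)}\to R(d)=e^d\,\frac{1-C_g\phi(-d)}{1-C_b\phi(d)} .$$
Now $R(d)\to1$ as $d\to0$, and $R(d)\to\infty$ as $d\to d_B$. Since $C_g>C_b$, there are $d'<d''$ with $R(d')<C_g/C_b<R(d'')$. For small $\eta$, the intermediate value theorem gives a solution of (A.9) with $d\in(d',d'')$ and $y>0$.

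It remains to generate this standard from strategies. Write $b_t-\mathbf b(\mu_0)=b^\uparrow_t-b^\downarrow_t$, the cumulative rises minus the cumulative falls, including the initial jump to $y$. Both terms move only when $W^G=W^B=0$. For $n\ge1$, let
$$S^G=\exp\big(-(n+1)b^\uparrow\big),\qquad S^B=\exp\big(-nb^\uparrow-b^\downarrow\big).$$
These strategies are optimal, stay positive, and generate $b$.

A quit at a fall of the standard reveals state $B$. A quit at a rise multiplies the receiver's odds by at most $(n+1)/n$. Just before such a quit, his posterior is $\mu_0$ or $\bar\beta[-y]$, and both are below $\bar\beta$. So rejection is optimal for large $n$. Both types receive $W^\omega_0=0$. ∎
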